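# A Short Proof of the Multi-Period Mean-Variance Asset-Liability Theorem Under General Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the theorem of Wu, Wu and Lin on multi-period mean-variance asset-liability management (MVAL) with generally correlated returns. The assumptions are theirs: the conditional covariance matrices of the risky returns are positive definite, and the conditional moments in their recursion exist. The proof rests on one sum-of-squares identity. Evaluating it at two points yields the optimal policy, its uniqueness, and the optimal mean and variance. The argument also covers the degenerate case in which the efficient frontier is a single point, and an example shows that this case occurs.

**Keywords** Asset-liability management, completion of squares, correlated returns, efficient frontier, mean-variance.

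## 1 Introduction

The mean-variance (MV) model of Markowitz [1] was solved in a multi-period setting by Li and Ng [2], who embedded it in a family of quadratic control problems. Leippold, et al. [3] included a liability, and Gao and Li [4] allowed serially correlated returns. Wu, Wu and Lin [5] treated both features in a market of risky assets only. Their main result, [5, Theorem 3.6], expresses the optimal policy and the efficient frontier through six recursively defined processes.

Their proof has four stages. Two lemmas relate the problem to an auxiliary one, the second by differentiating along a family of optimizers. An induction with matrix inversion formulas and Schur complements bounds one of the six processes. Dynamic programming with a Lagrange multiplier solves the auxiliary problem. Two more inductions compute the moments of the terminal net wealth.

A second line of work uses orthogonal projections. It goes back to Hansen and Richard [6] and is applied to the MVAL problem in [3]. Černý [7] gives a concise derivation of the frontier for a closed space of payoffs. In a dynamic model, this route leaves one to establish the existence of the projections and to compute them. That is the subject of quadratic hedging. See [8, 9] for discrete time with a risk-free asset, [10] for semimartingale markets that need not contain one, and [11] for the frontier in the presence of a contingent claim.

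In this paper, we prove the theorem of [5] directly. The six processes are the coefficients of one quadratic form, and we complete the square in that form once. This leads to the identity (13) below, which replaces the remaining stages.

- Optimality, uniqueness and both optimal moments follow from two substitutions in (13). We need no embedding lemma, duality theorem, projection theorem or separate moment recursion.
- The completed square also shows that the optimal net wealth is square integrable and that the denominator $1-c_0$ is positive. No matrix inversion identity is used.
- We do not need the strict inequality $c_t>0$ asserted in [5, Lemma 3.3]. It can fail under the stated assumptions, although the formulas of [5, Theorem 3.6] remain true.

The formulas are due to [5], and our two tools are known. Completion of squares is standard in linear-quadratic control [12]. Writing the MV criterion as a minimum over a scalar is the cash-invariant hull of Filipović and Kupper [13] and the pseudo mean method of Xia and Yu [14]. That the minimizing scalar reveals the optimal mean is also used in [7, Subsection 2.4] and [14]. Our contribution is the short proof obtained by combining these tools in one identity. No result of the cited papers is used in it.

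Section 2 states the model. Subsection 3.1 contains the entire proof of the main theorem, and Subsection 3.2 adds a risk-free asset. Section 4 gives an example, and Section 5 concludes. The Appendix proves two supplementary results, on which the main theorem does not depend.

## 2 Formulation

Let $(\mathcal F_t)_{t=0}^T$ be a filtration on a probability space, with $\mathcal F_0$ trivial and $T\ge1$. Write $\mathbb E_t$ for $\mathbb E[\,\cdot\,|\mathcal F_t]$. In period $t$, the $n$ risky assets have return vector $e_t$ and the liability has return $p_t$. Both are $\mathcal F_{t+1}$-measurable, and their dependence on each other and on the past is arbitrary.

The initial wealth $x_0$ and liability $l_0$ are given numbers. A *policy* is a sequence $u=(u_t)_{t=0}^{T-1}$ of $\mathcal F_t$-measurable vectors in $\mathbb R^n$ that satisfies the budget constraint in

$$
\mathbf 1^\top u_t=x_t,\qquad x_{t+1}=e_t^\top u_t,\qquad l_{t+1}=p_tl_t. \tag{1}
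$$

Here $\mathbf 1$ is the vector of ones. The terminal net wealth is $Y=x_T-l_T$, and a policy is *admissible* if $\mathbb E[Y^2]<\infty$. For $\omega>0$, the MVAL problem is

$$
(\mathcal P):\qquad \min_{u\ \text{admissible}}\ \ \omega\operatorname{Var}[Y]-\mathbb E[Y].
$$

An admissible policy is *efficient* if no other one improves its mean or its variance without worsening the other. The *efficient frontier* is the set of mean-variance pairs of efficient policies. Relations between random variables, including uniqueness of policies, hold almost surely.

**Assumption 2.1** For each $t<T$, the conditional covariance matrix $\operatorname{Cov}_t[e_t]$ is finite and positive definite.

**Assumption 2.2** The conditional expectations in the recursion (2)–(3) below exist. That is, each integrand $X$ satisfies $\mathbb E_t|X|<\infty$.

**Remark 2.3** Assumption 2.1 is that of [5]. Assumption 2.2 is implicit there, since the formulas have no meaning without it, and it is automatic on a finite scenario tree. We impose no integrability on the holdings or on intermediate wealth. The optimal policy will be a feedback rule, so it is also optimal among such rules.

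## 3 Optimal Portfolio Policy

### 3.1 The Solution for Problem $(\mathcal P)$

Start from $Q_T=R_T=q_T=1$, $m_T=h_T=-1$ and $c_T=0$. For $t=T-1,\dots,0$, put

$$
G_t=\mathbb E_t[Q_{t+1}e_te_t^\top],\qquad U_t=\mathbb E_t[m_{t+1}p_te_t],\qquad W_t=\mathbb E_t[q_{t+1}e_t]. \tag{2}
$$

With the notation $\langle y,z\rangle_t=y^\top G_t^{-1}z$ and $|y|_t^2=\langle y,y\rangle_t$, the recursion (9) of [5] reads

$$
\begin{aligned}
Q_t&=1/|\mathbf 1|_t^2,\qquad m_t=Q_t\langle \mathbf 1,U_t\rangle_t,\qquad q_t=Q_t\langle \mathbf 1,W_t\rangle_t,\\
R_t&=\mathbb E_t[R_{t+1}p_t^2]-|U_t|_t^2+m_t^2/Q_t,\\
h_t&=\mathbb E_t[h_{t+1}p_t]-\langle U_t,W_t\rangle_t+m_tq_t/Q_t,\\
c_t&=\mathbb E_t[c_{t+1}]+|W_t|_t^2-q_t^2/Q_t.
\end{aligned} \tag{3}
$$

This is well defined. By Assumption 2.1, no $\xi^\top e_t$ with $\xi\ne0$ is constant under the conditional law given $\mathcal F_t$. Hence $Q_{t+1}>0$ implies $G_t\succ0$, which implies $Q_t>0$.

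For $a\in\mathbb R$, let $u^a$ be generated by the feedback rule

$$
u_t=G_t^{-1}\big(a(W_t-q_t\mathbf 1)+Q_tx_t\mathbf 1+l_t(m_t\mathbf 1-U_t)\big). \tag{4}
$$

This is the policy (10) of [5] with $\lambda=2\omega a$. Along any policy, define

$$
V_t(a)=Q_tx_t^2+R_tl_t^2+2m_tx_tl_t-2a(q_tx_t+h_tl_t)+(1-c_t)a^2. \tag{5}
$$

Then $V_T(a)=(Y-a)^2$, while $V_0(a)$ is a number independent of the policy. Also put

$$
b_t=l_tU_t-aW_t,\qquad \theta_t=Q_tx_t+m_tl_t-aq_t,\qquad D_t(a)=|G_tu_t+b_t-\theta_t\mathbf 1|_t^2 .
$$

Thus $D_t(a)\ge0$, with equality exactly when (4) holds at time $t$.

**Lemma 3.1** *The rule (4) satisfies the budget constraint. For every policy, every $a\in\mathbb R$ and every $t$,*

$$
\mathbb E_t[(Y-a)^2]=V_t(a)+\sum_{s=t}^{T-1}\mathbb E_t[D_s(a)] \tag{6}
$$

*in $[0,\infty]$. In particular, $u^a$ is admissible.*

*Proof* We omit the argument $a$. By the first line of (3), any vector $u_t$ satisfies

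$$
\langle G_tu_t+b_t,\mathbf 1\rangle_t=\mathbf 1^\top u_t-x_t+\theta_t/Q_t .
$$

Under (4), the left side is $\theta_t|\mathbf 1|_t^2=\theta_t/Q_t$, so the budget constraint holds. For any policy the right side is $\theta_t/Q_t$, and therefore

$$
D_t=|G_tu_t+b_t|_t^2-\theta_t^2/Q_t=u_t^\top G_tu_t+2b_t^\top u_t+|b_t|_t^2-\theta_t^2/Q_t .
$$

Inserting (1) into $V_{t+1}$ gives $\mathbb E_t[V_{t+1}]=u_t^\top G_tu_t+2b_t^\top u_t+S_t$, where

$$
S_t=\mathbb E_t[R_{t+1}p_t^2]\,l_t^2-2\,\mathbb E_t[h_{t+1}p_t]\,al_t+(1-\mathbb E_t[c_{t+1}])\,a^2 .
$$

Finally, $V_t=S_t-|b_t|_t^2+\theta_t^2/Q_t$. Indeed, the terms containing $x_t$ come from $\theta_t^2/Q_t$, and the coefficients of $l_t^2$, $al_t$ and $a^2$ agree by the last three lines of (3). Hence

$$
\mathbb E_t[V_{t+1}]=V_t+D_t. \tag{7}
$$

We claim that $V_t\ge0$ along every policy. This holds at time $T$. If it holds at time $t+1$, switch to the rule (4) from time $t$ on. This leaves $V_t$ unchanged and makes $D_t=0$, so $V_t=\mathbb E_t[V_{t+1}]\ge0$. All terms in (7) are thus nonnegative, and the tower property gives (6). For $u^a$, it gives $\mathbb E[(Y-a)^2]=V_0(a)<\infty$. ∎

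**Lemma 3.2** *For every $t$, we have $0\le c_t<1$.*

*Proof* The lower bound follows from $c_T=0$ and the last line of (3), which can be written as

$$
c_t=\mathbb E_t[c_{t+1}]+|W_t-q_t\mathbf 1|_t^2. \tag{8}
$$

For the upper bound, let $t<T$. Since $c_t$ does not depend on $x_0$ or $l_0$, take both to be zero. Hold nothing before time $t$, and then follow (4) with $a=1$. By (6), $1-c_t=\mathbb E_t[(x_T-1)^2]\ge0$.

On the event $\{c_t=1\}\in\mathcal F_{T-1}$, we have $e_{T-1}^\top u_{T-1}=x_T=1$. There $u_{T-1}^\top\operatorname{Cov}_{T-1}[e_{T-1}]u_{T-1}=0$, so $u_{T-1}=0$ and $x_T=0$. The event is therefore null. ∎

We may now complete the square in $a$ and write

$$
V_0(a)=\sigma_0^2+(1-c_0)(a-\mu_0)^2, \tag{9}
$$

where

$$
\begin{aligned}
\mu_0&=\frac{q_0x_0+h_0l_0}{1-c_0},\\
\sigma_0^2&=\Big(Q_0-\frac{q_0^2}{1-c_0}\Big)x_0^2+\Big(R_0-\frac{h_0^2}{1-c_0}\Big)l_0^2+2\Big(m_0-\frac{q_0h_0}{1-c_0}\Big)x_0l_0 .
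\end{aligned}
$$

The following is [5, Theorem 3.6], with uniqueness and the degenerate case made explicit.

**Theorem 3.3** *Under Assumptions 2.1 and 2.2, the problem $(\mathcal P)$ has a unique solution for every $\omega>0$. It is the policy (4) with $a=\lambda^*/(2\omega)$, where*

$$
\lambda^*=\frac{1+2\omega(q_0x_0+h_0l_0)}{1-c_0}. \tag{10}
$$

*Its terminal net wealth $Y^*$ satisfies*

$$
\mathbb E[Y^*]=\mu_0+\frac{c_0}{2\omega(1-c_0)},\qquad 
\operatorname{Var}[Y^*]=\sigma_0^2+\frac{c_0}{4\omega^2(1-c_0)}, \tag{11}
$$

*and consequently*

$$
\big(\mathbb E[Y^*]-\mu_0\big)^2=\frac{c_0}{1-c_0}\big(\operatorname{Var}[Y^*]-\sigma_0^2\big). \tag{12}
$$

*If $c_0>0$, the efficient frontier is the branch of (12) with mean at least $\mu_0$. If $c_0=0$, it is the single point with mean $\mu_0$ and variance $\sigma_0^2$.*

*Proof* Fix $\tau\in\mathbb R$ and let $J(u)=\operatorname{Var}[Y]-2\tau\mathbb E[Y]$. For $\tau=1/(2\omega)$, minimizing $J$ is the problem $(\mathcal P)$. For any admissible $u$ and any $a$,

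$$
J(u)+(a-\mathbb E[Y]-\tau)^2=\mathbb E[(Y-a)^2]-2\tau a+\tau^2 .
$$

By (9), the quadratic $V_0(a)-2\tau a+\tau^2$ is smallest at $a^*=\mu_0+\tau/(1-c_0)$. Call its minimum $J^*$. Then (6) gives

$$
J(u)+(a-\mathbb E[Y]-\tau)^2=J^*+(1-c_0)(a-a^*)^2+\sum_{t=0}^{T-1}\mathbb E[D_t(a)]. \tag{13}
$$

First take $a=\mathbb E[Y]+\tau$. This shows that $J(u)\ge J^*$. Equality requires $a=a^*$ and $D_t(a^*)=0$ for all $t$, that is, $u=u^{a^*}$.

Next take $u=u^{a^*}$ and $a=a^*$. The right side of (13) is $J^*$, and we already know that $J(u^{a^*})\ge J^*$. Hence $u^{a^*}$ is the unique minimizer, and the square on the left vanishes. Thus $\mathbb E[Y^*]=a^*-\tau$, and $\operatorname{Var}[Y^*]=\mathbb E[(Y^*-a^*)^2]-\tau^2=V_0(a^*)-\tau^2$. By (9), these are

$$
\mathbb E[Y^*]=\mu_0+\frac{c_0\tau}{1-c_0},\qquad \operatorname{Var}[Y^*]=\sigma_0^2+\frac{c_0\tau^2}{1-c_0}. \tag{14}
$$

Setting $\tau=1/(2\omega)$ and $\lambda^*=2\omega a^*$ gives (10)–(12).

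It remains to identify the frontier. A minimizer of $J$ has the least variance among admissible policies with its mean. If $c_0>0$, the mean in (14) takes every real value as $\tau$ varies. So (12) gives the least variance at every mean, and its undominated part is the branch with mean at least $\mu_0$. If $c_0=0$, every admissible policy satisfies $\operatorname{Var}[Y]-2\tau\mathbb E[Y]\ge\sigma_0^2-2\tau\mu_0$ for all real $\tau$. This forces $\mathbb E[Y]=\mu_0$ and $\operatorname{Var}[Y]\ge\sigma_0^2$, and (14) shows that the bound is attained. ∎

The proof of the main theorem is now complete. By (8), the degenerate case $c_0=0$ occurs exactly when $W_t=q_t\mathbf 1$ for every $t<T$.

The intermediate results [5, Theorems 3.4 and 3.5] were not needed above. They also follow from Lemma 3.1, as shown in Appendix A.1.

**Corollary 3.4** *Under Assumptions 2.1 and 2.2, let $\lambda\in\mathbb R$, $\omega>0$ and $a=\lambda/(2\omega)$. Then $u^a$ is the unique admissible minimizer of $\omega\mathbb E[Y^2]-\lambda\mathbb E[Y]$. Along $u^a$,*

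$$
\mathbb E_t[Y]=q_tx_t+h_tl_t+c_ta,\qquad 
\mathbb E_t[Y^2]=Q_tx_t^2+R_tl_t^2+2m_tx_tl_t+c_ta^2 .
$$

### 3.2 The Solution for Problem $(\mathcal P_f)$

Now add a risk-free asset with deterministic returns $r_t>0$. Put $d_t=e_t-r_t\mathbf 1$ and $\gamma_t=\prod_{k=t}^{T-1}r_k$, with $\gamma_T=1$. The risky holdings $u_t$ are unconstrained, and $x_{t+1}=r_tx_t+d_t^\top u_t$. Let $(\mathcal P_f)$ be the resulting problem.

Start from $\rho_T=\zeta_T=1$ and $\eta_T=-1$, and define

$$
\begin{gathered}
H_t=\mathbb E_t[\rho_{t+1}d_td_t^\top],\qquad f_t=\mathbb E_t[\rho_{t+1}d_t],\qquad g_t=\mathbb E_t[\eta_{t+1}p_td_t],\\
\rho_t=\mathbb E_t[\rho_{t+1}]-f_t^\top H_t^{-1}f_t,\qquad
\eta_t=\mathbb E_t[\eta_{t+1}p_t]-f_t^\top H_t^{-1}g_t,\\
\zeta_t=\mathbb E_t[\zeta_{t+1}p_t^2]-g_t^\top H_t^{-1}g_t .
\end{gathered} \tag{15}
$$

**Theorem 3.5** *Suppose that Assumption 2.1 holds and the conditional expectations in (15) exist. Then $0<\rho_0\le1$, and for every $\omega>0$ the unique solution of $(\mathcal P_f)$ is*

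$$
u_t^*=-\frac{1}{\gamma_{t+1}}H_t^{-1}\big((\gamma_tx_t-a^*)f_t+l_tg_t\big),\qquad 
a^*=\gamma_0x_0+\frac{1+2\omega\eta_0l_0}{2\omega\rho_0}.
$$

*The formulas (11) and (12) and the description of the frontier in Theorem 3.3 hold with*

$$
c_0=1-\rho_0,\qquad \mu_0=\gamma_0x_0+\frac{\eta_0l_0}{\rho_0},\qquad \sigma_0^2=\Big(\zeta_0-\frac{\eta_0^2}{\rho_0}\Big)l_0^2 .
$$

This is [5, Theorem 3.8], except that the factor $l_t$ multiplying $g_t$ is missing from formula (25) there. The proof is in Appendix A.2.

## 4 An Illustrative Example

Let $n=T=2$, and let the four components of $\varepsilon_0,\varepsilon_1\in\{-1,1\}^2$ be independent symmetric signs. For $0<\kappa<1$ and $|\psi|<1$, take

$$
e_0=\mathbf 1+\kappa\varepsilon_0,\qquad e_1=z(\mathbf 1+\kappa\varepsilon_1),\qquad z=1+\psi\varepsilon_0^1 .
$$

The filtration is generated by the signs. Each $p_t$ may be any function of the signs revealed by time $t+1$, since the liability does not enter $Q_t$, $q_t$ or $c_t$. Both assumptions hold. The two assets have equal conditional means in each period, and $\psi$ controls the serial correlation.

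At time 1, we have $G_1=z^2(\mathbf 1\mathbf 1^\top+\kappa^2I)$ and $W_1=z\mathbf 1$. Hence $Q_1=z^2(2+\kappa^2)/2$, $q_1=z$ and $c_1=0$.

At time 0, let $\delta=(1,-1)^\top$. The vectors $\mathbf 1$ and $G_0\delta$ form an orthogonal basis for $\langle\cdot,\cdot\rangle_0$, so (8) gives

$$
c_0=\frac{(\delta^\top W_0)^2}{\delta^\top G_0\delta}
=\frac{\kappa^2\psi^2}{\kappa^2(2+\kappa^2)(1+\psi^2)}
=\frac{\psi^2}{(2+\kappa^2)(1+\psi^2)} .
$$

For $\psi=0$, we get $c_0=0$. The strict lower bound in [5, Lemma 3.3] then fails, and the frontier is a single point. For $\psi\ne0$, the frontier is nondegenerate, and the coefficient $c_0/(1-c_0)$ in (12) increases with $|\psi|$. In this market, the trade-off between mean and variance arises from serial correlation alone.

## 5 Conclusion

We have proved the MVAL theorem of [5] under its original assumptions from one completion of squares and two substitutions in the identity (13). The proof also gives admissibility and uniqueness, covers the one-point frontier, and carries over to a market with a risk-free asset. It relies on unrestricted short selling and does not address constrained portfolios.

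## Appendix

### A.1 The Proof of Corollary 3.4

Since $\omega\mathbb E[Y^2]-\lambda\mathbb E[Y]=\omega\mathbb E[(Y-a)^2]-\omega a^2$, the first claim follows from (6) at $t=0$.

Along $u^a$, consider the polynomial $\beta\mapsto\mathbb E_t[(Y-\beta)^2]-V_t(\beta)$. It has degree at most two, and its coefficient of $\beta^2$ is $c_t$. By (6), almost surely it vanishes at $a$ and is nonnegative at all rational $\beta$, hence at all real $\beta$. It therefore equals $c_t(\beta-a)^2$. Comparing the coefficients of $\beta$ and the constant terms gives the two moments. ∎

### A.2 The Proof of Theorem 3.5

If $\rho_{t+1}>0$, Assumption 2.1 gives $H_t\succ0$ and

$$
\rho_t=\mathbb E_t\big[\rho_{t+1}(1-f_t^\top H_t^{-1}d_t)^2\big]>0 .
$$

The inequality is strict because, under the conditional law, $1-\xi^\top d_t$ equals $1$ for $\xi=0$ and is nonconstant otherwise. Also $\rho_t\le\mathbb E_t[\rho_{t+1}]$, so $0<\rho_t\le1$ by induction.

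Put $y_t=\gamma_tx_t-a$, so that $y_{t+1}=y_t+\gamma_{t+1}d_t^\top u_t$. Redefine

$$
V_t(a)=\rho_ty_t^2+2\eta_ty_tl_t+\zeta_tl_t^2,\qquad 
D_t(a)=w_t^\top H_t^{-1}w_t,\qquad 
w_t=\gamma_{t+1}H_tu_t+y_tf_t+l_tg_t .
$$

Then $V_T(a)=(Y-a)^2$, and expanding with (15) gives (7). Let $u^a$ be the feedback rule defined by $w_t=0$. The last paragraph of the proof of Lemma 3.1 now yields (6) and the admissibility of $u^a$. Moreover, $V_0(a)$ has the form (9) with the stated $c_0$, $\mu_0$ and $\sigma_0^2$. The proof of Theorem 3.3 uses only these facts and $0\le c_0<1$, so it applies unchanged. ∎
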